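# Minimax rates for specification testing with nonregular errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how the minimax rate for testing a parametric regression model depends on the distribution of the errors. The errors are independent of the regressors, and a test must keep its level whatever their distribution. For every log-concave distribution, dimension and Hölder smoothness, we find the rate up to a logarithmic factor, with constants that do not depend on the distribution. A single rank test, valid in finite samples, attains all these rates without knowing the distribution or the smoothness. The rate can be faster than $n^{-1/2}$, and it is not determined by the Hellinger modulus of the errors. With one regressor and smoothness two, it is $n^{-4/9}$ for normal errors, $n^{-3/4}$ for exponential errors and $n^{-4/5}$ for uniform errors. We also obtain matching bounds for densities with heavy tails, interior jumps or poles.

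*Keywords:* Minimax testing, Nonregular errors, Rank tests, Adaptation.

*JEL classification:* Primary C52; Secondary C14.

## 1 Introduction

The minimax theory of specification testing is organized around one rate. With $p$ regressors and alternatives of smoothness $s>p/4$, Guerre and Lavergne (2002) show that the smallest misspecification that can be detected uniformly has order $n^{-2s/(4s+p)}$. This is the rate found by Ingster (1993) in white noise. Horowitz and Spokoiny (2001) and Guerre and Lavergne (2005) give tests that adapt to $s$.

The lower bounds behind this rate require regular errors. In frontier, auction and search models, however, the error density typically jumps, see Hirano and Porter (2003) and Chernozhukov and Hong (2004). Guerre and Lavergne remark after their Theorem 1 that such errors should permit a faster rate. They add that the usual bound persists when the error distribution is unknown, since it may then be normal. This leaves two questions open. What is the best rate at a given error distribution? Can a test reach it without knowing that distribution?

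We answer both questions, up to logarithmic factors, for all log-concave distributions and all $s$ and $p$. The rate is given by a finite-sample formula that involves two functions. One is the Hellinger modulus, familiar from estimation theory. The other measures the probability near the less sharp of the two edges of the distribution. Because of this second function, uniform and exponential errors have different testing rates, although their Hellinger moduli have the same order. One test, with an explicit critical value and no tuning parameter, attains every rate.

The closest result is due to Reiss and Wahl (2019). They consider a simple null hypothesis in a univariate Poisson boundary model with known intensity and $s\le1$. Their exponent is a special case of one of the three regimes found below.

Section 2 sets out the model. Section 3 gives the lower bound, the test and explicit rates, and compares them with earlier work. Section 4 contains the proofs, and an appendix collects three lemmas.

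## 2 Framework and assumptions

**Assumption I** *The observations $(X_i,Y_i)$, $i=1,\dots,n$, are independent copies of $(X,Y)$, where $Y=m(X)+\varepsilon$. The error $\varepsilon$ is independent of $X$ and has distribution $Q$.*

**Assumption D** *$X$ has a density on $[0,1]^p$ that is bounded above and away from zero.*

Independence excludes the heteroscedasticity allowed by Guerre and Lavergne. On the other hand, we impose no moment condition.

Let $C_p(L,s)$ be the set of functions whose derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$, and whose derivatives of the last order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. Let $\mathcal M$ be the model under test.

**Assumption M** *$\mathcal M$ is a nonempty subset of $C_p(L/2,s)$. The sets $\{(x,y):y\le\mu(x)+c\}$, for $\mu\in\mathcal M$ and $c\in\mathbb R$, form a suitably measurable class of Vapnik–Chervonenkis (VC) dimension at most $d$.*

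The VC condition holds for linear models, and for models computed by finitely many arithmetic operations and exponentials, see Anthony and Bartlett (1999, Chapter 8). No parameter needs to be identified.

A test $t_n$ has *level* $\alpha$ if $\mathbb P_{\mu,Q'}(t_n=1)\le\alpha$ for every $\mu\in\mathcal M$ and **every** error distribution $Q'$. Constants can be absorbed in the error, so we measure misspecification by
$$\operatorname{dist}(m)=\inf_{\mu\in\mathcal M,\ c\in\mathbb R}\mathbb E^{1/2}\big(m(X)-\mu(X)-c\big)^2 .$$
Power is evaluated separately at each $Q$, through
$$\beta(t_n,\rho,Q)=\sup\big\{\mathbb P_{m,Q}(t_n=0):\ m\in C_p(L,s),\ \operatorname{dist}(m)\ge\rho\big\}.$$

Let $q$ be the density of $Q$, $F$ its distribution function, and $\bar F=1-F$. Write $Q_t$ and $q_t$ for the distribution and density of $\varepsilon+t$. With $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, the *Hellinger modulus* is
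$$\omega(a)=\sup_{|t|\le a}H^2(Q_t,Q).$$
The left and right *edge masses* are
$$\tau_-(a)=\sup\{F(y):F(y-a)\le F(y)/e\},\qquad \tau_+(a)=\sup\{\bar F(y):\bar F(y+a)\le\bar F(y)/e\},$$
where $\sup\emptyset=0$. These functions are nondecreasing, and the suprema are attained when they are positive. We put $\tau=\min(\tau_-,\tau_+)$ and $\bar\tau=\max(\tau_-,\tau_+)$.

For small $a$, uniform errors have $\omega(a)\asymp\tau(a)\asymp a$. Exponential errors have $\omega(a)\asymp a$ and $\tau(a)=0$.

## 3 Minimax rates at a given error distribution

### 3.1 A lower bound

Let $N(a)=a^{-p/s}$. Call a pair $(a,w)\in(0,1]^2$ *admissible* if
$$n\,\omega(a)\le N(a)\qquad\text{and}\qquad n^2\big[w^2\omega^2(a)+w\,\omega(a)\tau(a)\big]\le N(a),\tag{3.1}$$
and define
$$\tilde\rho_n(Q)=\sup\{a\sqrt w:\ (a,w)\text{ is admissible}\}.$$

To interpret this, place bumps of height $a$ on a fraction $w$ of $N(a)$ cells. The first condition says that no single bump is visible. The second concerns the $n^2/N(a)$ pairs of observations that share a cell. The term $w^2\omega^2$ is the information in the correlation within a pair. The term $w\omega\tau$ arises when one observation is pushed over an edge of $Q$, which marks the cell in which the other should be examined.

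**Theorem 1** *Let Assumptions I, D and M hold. For each $\eta>0$ there is $c>0$ such that, for every $n$, every $Q$ with a log-concave density and every test $t_n$ of level $\alpha$,*
$$\beta\big(t_n,c\tilde\rho_n(Q),Q\big)\ge1-\alpha-\eta .$$
*The constant $c$ depends only on $\eta,s,p,L,d$ and the bounds in Assumption D.*

The bound applies even to a test designed for the particular $Q$, $s$ and design density.

### 3.2 An adaptive rank test

Split the sample into two halves of size $n'=\lfloor n/2\rfloor$. For $\mu\in\mathcal M$, let $\mathcal B(\mu)$ consist of the sets $\{(x,y):c<y-\mu(x)\le c'\}$, with $-\infty\le c\le c'\le\infty$, and their complements. Let $\mathcal B=\bigcup_\mu\mathcal B(\mu)$.

The first half is used to select regions of $[0,1]^p$. Consider every partition of the cube into equal dyadic cells that has at most $n^3$ cells. Let $n_k$ be the number of first-half observations in cell $k$, and let $S_k(B)$ be the number of those that belong to $B$. The family $\mathcal G$ consists of all single cells and all unions of cells of the form
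$$\{k:S_k(B)-cn_k>u\}\quad\text{or}\quad\{k:S_k(B)-cn_k<-u\},\qquad B\in\mathcal B,\ c\in[0,1],\ u\ge0 .$$
By Sauer's lemma, $|\mathcal G|$ is bounded by a power of $n$.

Let $\widehat P$ be the empirical distribution of the second half, and identify a region $G$ with $G\times\mathbb R$. Define
$$\widehat T_n=\inf_{\mu\in\mathcal M}\ \max_{G\in\mathcal G,\ B\in\mathcal B(\mu)}n'\left(\sqrt{\widehat P(G\cap B)}-\sqrt{\widehat P(G)\widehat P(B)}\right)^2 .$$
The test $\tilde t_n$ rejects when $\widehat T_n>\log(2n^2|\mathcal G|/\alpha)$. It uses the residuals only through their ranks.

**Theorem 2** *Let Assumptions I, D and M hold.*

*i. The test $\tilde t_n$ has level $\alpha$ for every $n\ge2$.*

*ii. There is a constant $C$ such that, for every $n\ge C$ and every $Q$ with a log-concave density,*
$$\beta\big(\tilde t_n,(\log n)^C\tilde\rho_n(Q),Q\big)\le C/n .$$
*The constant $C$ depends only on $\alpha,s,p,L,d$ and the bounds in Assumption D.*

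Thus $\tilde\rho_n(Q)$ is the minimax rate at $Q$, up to a power of $\log n$. Since both theorems are uniform in $Q$, they cover nearly nonregular errors as well. An example is a frontier error made of an exponential term and a normal term whose variance decreases with $n$.

### 3.3 Explicit rates

An edge has *exponent* $\gamma$ if its edge mass is of order $a^\gamma$ as $a\to0$. This occurs when the support ends on that side and $q$ is of the order of the distance to the endpoint raised to the power $\gamma-1$. We set $\gamma=\infty$ if the edge mass decreases faster than every power of $a$, as it does for a normal or exponential tail.

**Corollary 3** *Let $Q$ be log-concave with edge exponents $1\le\gamma\le\gamma'\le\infty$, and put $\gamma_0=\min(\gamma,2)$. Up to logarithmic factors, the minimax rate at $Q$ is $n^{-r}$, where*
$$r=\begin{cases}\dfrac{2s}{2\gamma_0s+p}&\text{if }(4-2\gamma_0)s\le p,\\[3mm] \dfrac{(2+\gamma'-\gamma)s}{2\gamma's+p}&\text{if }(4-2\gamma_0)s>p\text{ and }2(\gamma'-\gamma)s\le p,\\[3mm] \dfrac{4s+p}{4\gamma s+4p}&\text{if }(4-2\gamma_0)s>p\text{ and }2(\gamma'-\gamma)s>p.\end{cases}$$

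The first regime is exactly the range where $r\le1/2$. Its least favorable alternatives are spread over the whole cube. In the other two regimes they are sparse, unless $\gamma'=\gamma$.

| Errors | Exponent $r$ | Value at $p=1$, $s=2$ |
|---|---|---|
| Normal, logistic, Laplace | $2s/(4s+p)$ | $4/9$ |
| Exponential, half-normal | $\min\{2s/(2s+p),\ (4s+p)/(4s+4p)\}$ | $3/4$ |
| Uniform | $2s/(2s+p)$ | $4/5$ |

### 3.4 The case of errors that are not log-concave

**Assumption S** *$Q$ has a density, and there are $\gamma\in(0,2]$ and $c,C>0$ with the following property. For each $t\in(0,1]$, $H^2(Q_t,Q)\le Ct^\gamma$, and some interval $I$ satisfies $\big(\sqrt{Q_t(I)}-\sqrt{Q(I)}\big)^2\ge ct^\gamma$.*

**Theorem 4** *Let Assumptions I, D, M and S hold, and put $r_1=2s/(2\gamma s+p)$ and $r_2=(4s+p)/(4\gamma s+4p)$.*

*i. For some $C$, $\beta\big(\tilde t_n,(\log n)^Cn^{-\min(r_1,r_2)},Q\big)\to0$.*

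*ii. If $\rho_n=o(n^{-r_1})$, all tests of level $\alpha$ satisfy $\beta(t_n,\rho_n,Q)\ge1-\alpha+o(1)$.*

*iii. Suppose also that $\int(q_t-q)^2/q=O(|t|^\gamma)$ as $t\to0$ from one side. Then the conclusion of (ii) holds for $\rho_n=o(n^{-r_2})$, even if the level is required only under the error distribution $Q$.*

Every density with finite Fisher information satisfies Assumption S with $\gamma=2$, and then (i) and (ii) match. All the conditions hold with $\gamma=1$ for Pareto errors, and for a Cauchy density multiplied by different positive constants on the two sides of a point. They also hold for gamma errors with shape $\gamma\in(1/2,1)$.

### 3.5 Relations to earlier results

For $s<p/4$, Guerre and Lavergne obtain the rate $n^{-1/4}$ when the error variance is known, and leave the problem open otherwise. For independent regular errors of unknown distribution, Theorem 4 shows that the exponent stays $2s/(4s+p)$. The same exponent appears in density testing, see Arias-Castro, Pelletier and Saligrama (2018). Hitomi, Iwasawa and Nishiyama (2020) find $n^{-1/4}$ for a differently defined set of nonsmooth alternatives.

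The $L_2$ exponent of Reiss and Wahl (2019) is $r_2$ with $p=\gamma=1$. Their noise distribution is known and has a single edge, so our first two regimes do not arise there. Meister and Reiss (2013) relate Poisson boundary models to regression. Rohde (2008) studies adaptive signed-rank tests in the supremum norm, with efficiency results for errors of finite Fisher information.

Several ingredients have precedents. The use of cell averages at every smoothness comes from Proposition 7 of Guerre and Lavergne. Compton and Valiant (2025) use interval counts to adapt to the Hellinger modulus in location estimation. Lemma 2(i) below is related to the reverse data processing inequality of Pensia, Jog and Loh (2024).

### 3.6 Open questions

We have not found the exact logarithmic factors, and the critical value of $\tilde t_n$ is conservative. It would be useful to allow a smooth unknown scale function. The rate when $Q$ is known under the null hypothesis also remains to be determined in general.

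## 4 Proofs

Write $\ell=\log n$. Constants $c$ and $C$ may change from line to line. They depend on $Q$ only in Section 4.3. We use two standard facts.

**(V1)** For any probability $P$, a class of VC dimension $d$ contains an $L_1(P)$-net of radius $\eta\le1$ with at most $e(d+1)(2e/\eta)^d$ elements (Haussler, 1995).

**(V2)** Suppose a class picks out at most $n^C$ subsets from any $n$ points. Then, with probability at least $1-1/n$, the empirical distribution of $n'$ observations satisfies $|\sqrt{\widehat P}-\sqrt P|\le C'\sqrt{\ell/n}$ on the whole class (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1).

### 4.1 Proof of Theorem 1

We prove a more general statement.

**Proposition 5** *Let $Q$ have a density, let $a,w\in(0,1]$, and write $N=N(a)$ and $\omega=\omega(a)$. Let $\tau\in[0,C_0\omega]$ be a number such that*
$$n\omega\le C_0N,\qquad n^2(w^2\omega^2+w\omega\tau)\le C_0N,\qquad wN\ge1/C_0 .$$
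*Suppose either that $\tau=\omega$, or that some Borel set $S$ satisfies*
$$Q_t(S)\le\tau\quad\text{and}\quad\int_{S^c}\frac{(q_t-q)^2}{q}\le C_0\omega\qquad\text{for }0\le t\le a/2.\tag{4.1}$$
*Then all tests of level $\alpha$ satisfy $\beta(t_n,ca\sqrt w,Q)\ge1-\alpha-\eta$. Here $c>0$ depends only on $\eta$, $C_0$ and the constants of the model.*

By reflection, (4.1) may instead be assumed for $-a/2\le t\le0$.

#### A stationary family of alternatives

With bumps on a fixed grid, the distribution of a residual would depend on its position within a cell, and this could be detected. We therefore place the bumps at random.

Fix a small $\lambda\in(0,1/2]$, and put $h=(\lambda a)^{1/s}$ and $A=c_0\lambda a$. Let $\Pi$ be a Poisson process on $\mathbb R^p$ with intensity $c_1wh^{-p}$. Choose $c_1$ so that a ball of radius $9h$ contains a point with probability at most $w/2$. Each point $z$ carries an independent fair mark $b_z\in\{0,1\}$. A point is *isolated* if no other point lies within distance $2h$.

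Let $\varphi:\mathbb R^p\to[0,1]$ be smooth, supported in the unit ball, and equal to one on the ball of radius $1/2$. Fix $\mu_0\in\mathcal M$ and set
$$m=\mu_0+\delta,\qquad\delta(x)=A\sum_{z\text{ isolated}}b_z\,\varphi\big((x-z)/h\big).$$
The bumps have disjoint supports, so $m\in C_p(L,s)$ for a small constant $c_0\le1$. The value $\delta(x)$ depends only on the marked points within distance $3h$ of $x$.

By stationarity, the distribution $R$ of $\delta(x)+\varepsilon$ does not depend on $x$. We compare the mixture $\mathbb P_1$ of these alternatives with the null distribution $\mathbb P_0=\mathbb P_{\mu_0,R}$.

**Lemma 1** *The probability that $\operatorname{dist}(m)\ge cA\sqrt w$ tends to one as $\lambda\to0$, uniformly in $a$ and $w$ with $wN\ge1/C_0$.*

**Proof.** Pack $[0,1]^p$ with cubes of side $5h$. Independently, and with probability at least $cw$, each cube contains exactly one point and that point lies in its central cube of side $h$. Moreover $wh^{-p}\ge\lambda^{-p/s}/C_0$. Hence, with probability tending to one, there are $k\ge cwh^{-p}$ such points. They are all isolated.

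Condition on the locations of the points of $\Pi$. Let $P'$ be the distribution of $X$ conditioned on the union of the $k$ balls of radius $h/2$ around the selected points. Let $E_1$ be the union of those balls whose mark is one.

For a fixed set $E$, $P'(E\triangle E_1)$ is a sum of $k$ independent terms bounded by $C/k$, and its mean is $1/2$. It is therefore at least $1/4$ with probability at least $1-e^{-ck}$. The sets $\{x:\mu_0(x)+A/2\le\mu(x)+c\}$ have VC dimension at most $d$. By (V1) with radius $1/8$, they are all at distance at least $1/8$ from $E_1$ with probability at least $1-Ce^{-ck}$.

On each such symmetric difference, $|m-\mu-c|\ge A/2$ holds $P'$-almost everywhere. Thus $\operatorname{dist}^2(m)\ge cA^2kh^p\ge cA^2w$. □

#### Main proof

*Step 1: Reduction to one observation.* Let $U_i=Y_i-\mu_0(X_i)$, and let $r$ be the density of $R$. Let $r_i$ be the density of $U_i$ under $\mathbb P_1$, given all the regressors and $U_1,\dots,U_{i-1}$. Put $\epsilon=\sum_i\mathbb E_1H^2(r_i,r)$.

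The variable $D_i=\sqrt{r(U_i)/r_i(U_i)}-1$ has conditional mean $-H^2(r_i,r)/2$, and its conditional second moment is at most $H^2(r_i,r)$. Hence
$$\mathbb E_1\Big|\sum_iD_i\Big|\le\sqrt\epsilon+\epsilon/2,\qquad\mathbb E_1\sum_iD_i^2\le\epsilon .$$
The likelihood ratio $\prod_i(1+D_i)^2$ therefore tends to one in $\mathbb P_1$-probability as $\epsilon\to0$. It follows that the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ tends to zero with $\epsilon$, uniformly in $n$. This is the Hellinger process argument of Kabanov, Liptser and Shiryaev (1986).

By Lemma 1, it is now enough to prove that
$$\mathbb E_1H^2(r_i,r)\le Cnh^p(w^2\omega^2+w\omega\tau),\tag{4.2}$$
because this gives $\epsilon\le C\lambda^{p/s}$.

*Step 2: Localization.* Fix $i$. Let $\xi$ be the marked configuration within distance $3h$ of $X_i$. Write $\pi$ for its distribution, and $t(\xi)=\delta(X_i)$. Condition on the regressors and on the configuration outside this ball, which is independent of $\xi$. Denote the conditional expectation by $\mathbb E'$.

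Let $\pi'$ be the posterior distribution of $\xi$ given also $U_1,\dots,U_{i-1}$, and put $r'=\int q_{t(\xi)}\,d\pi'$. By convexity, it suffices to prove (4.2) with $r'$ in place of $r_i$.

Only the $J$ earlier observations within distance $6h$ of $X_i$ affect $\pi'$. Let $p_\xi$ be the joint density of their residuals given $\xi$, and put $\bar p=\int p_\xi\,d\pi$. Since $\pi(\xi\ne\emptyset)\le w/2$,
$$\mathbb E'H^2(\pi',\pi)=\int H^2(p_\xi,\bar p)\,d\pi\le\iint H^2(p_\xi,p_{\xi'})\,d\pi\,d\pi\le wJ\omega.\tag{4.3}$$

We also have the contraction inequality
$$H^2(r',r)\le4\omega H^2(\pi',\pi),\tag{4.4}$$
which is a version of a bound of Ordentlich and Polyanskiy (2022). To prove it, set
$$\psi=\frac{r'-r}{r'+r},\qquad\Delta=\int\psi\,(r'-r)\ge H^2(r',r),\qquad\Psi(\xi)=\int\psi\,q_{t(\xi)} .$$
The Cauchy–Schwarz inequality gives $(\Psi(\xi)-\Psi(\xi'))^2\le2\omega\int\psi^2(q_{t(\xi)}+q_{t(\xi')})$. So the variance of $\Psi$ under $(\pi+\pi')/2$ is at most $\omega\Delta$. A second application gives
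$$\Delta=\int\Psi\,d(\pi'-\pi)\le2\sqrt{\omega\Delta}\,H(\pi',\pi),$$
and (4.4) follows.

Thus $\mathbb E'H^2(r',r)\le4wJ\omega^2$. Since $\mathbb EJ\le Cnh^p$, this proves (4.2) when $\tau=\omega$. It also handles the event that the outer configuration has a point within distance $9h$ of $X_i$, because that event has probability at most $w$ given the regressors.

*Step 3: The case of no nearby outer point.* Now $p_\emptyset=q^{\otimes J}$, and we use (4.1). Put $V=|\pi'-\pi|(\xi\ne\emptyset)$. We have $r\ge q/2$ and
$$r'-r=\int_{\xi\ne\emptyset}(q_{t(\xi)}-q)\,d(\pi'-\pi).$$
By Minkowski's inequality, $S^c$ contributes at most $C\omega V^2$ to $H^2(r',r)$. On $S$ we use the pointwise bound $(\sqrt{r'}-\sqrt r)^2\le\int q_{t(\xi)}(\sqrt{d\pi'}-\sqrt{d\pi})^2$. Hence
$$H^2(r',r)\le C\omega V^2+\tau H^2(\pi',\pi).\tag{4.5}$$

Let $\Omega$ be the event that none of the $J$ residuals lies in $S$. Its complement has probability at most $J\tau$ under every $p_\xi$. Since $V^2\le2\pi'(\xi\ne\emptyset)+2w$, we obtain $\mathbb E'[V^2;\Omega^c]\le CwJ\tau$.

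On $\Omega$ we use $\bar p\ge p_\emptyset/2$ and $V\le2\bar p^{-1}\int_{\xi\ne\emptyset}|p_\xi-p_\emptyset|\,d\pi$. These give
$$\mathbb E'[V^2;\Omega]\le Cw^2\sup_\xi\int_\Omega\frac{(p_\xi-p_\emptyset)^2}{p_\emptyset}\le Cw^2\big[(1+C\omega)^J-1+2J\tau\big].$$
For the last inequality, expand the square and note that (4.1) implies $\int_{S^c}q_t^2/q\le1+C\omega$.

Given $X_i$, the count $J$ is binomial with mean at most $Cnh^p$, and $nh^p\omega\le C_0$. The expectation of the bracket is thus at most $Cnh^p\omega$. Together with (4.3) and (4.5), this proves (4.2) and Proposition 5.

*Step 4: Log-concave errors.* Take an admissible pair with $a\sqrt w\ge\tilde\rho_n(Q)/2$. Lemma 2(i) gives $\tau(a)\le C\omega(a)$. Hence $(a,c/N)$ is also admissible, and we may assume $wN\ge c$. By reflection, we may also assume $\tau(a)=\tau_+(a)$.

Let $y_0=\inf\{y:q(y+a/2)<q(y)/e\}$ and $S=[y_0,\infty)$, with $S$ empty if there is no such $y$. Log-concavity gives $q(y+a/2)\le q(y)/e$ for $y>y_0$. Therefore
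$$\bar F(y_0+a/2)\le\bar F(y_0)/e\le\bar F(y_0-a/2)/e .$$
For $0\le t\le a/2$, it follows that $Q_t(S)\le\bar F(y_0-a/2)\le\tau_+(a)$.

If $q(y-t)>eq(y)$, unimodality gives $q(y-t+a/2)<q(y-t)/e$, so that $y\in S$. Thus $q_t\le eq$ on $S^c$, and there $(q_t-q)^2/q\le C(\sqrt{q_t}-\sqrt q)^2$. Condition (4.1) holds, and Proposition 5 yields Theorem 1. □

### 4.2 Proof of Theorem 2

#### Preliminary results

Let $P$ be the distribution of $(X,Y)$. Apply (V2), conditionally on the first half, to the sets $G$, $B$ and $G\cap B$. Outside an event of probability $1/n$, acceptance implies that some $\mu\in\mathcal M$ satisfies
$$\Big(\sqrt{P(G\cap B)}-\sqrt{P(G)P(B)}\Big)^2\le\frac{C\ell}n\qquad\text{for all }G\in\mathcal G,\ B\in\mathcal B(\mu).\tag{4.6}$$

For a partition with $N$ cells, let $P_k\asymp1/N$ be the probability of cell $k$. Write $g=P(B)$ and $g_k=P(B\mid\text{cell }k)$. The next result holds for every $Q$.

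**Proposition 6** *With probability at least $1-C/n$, the following bounds hold for every $\mu$ satisfying (4.6), every $B\in\mathcal B(\mu)$ and every dyadic partition with $N\le n^3$:*
$$\max_k(\sqrt{g_k}-\sqrt g)^2\le\frac{C\ell N}n,\qquad\frac1N\sum_k(\sqrt{g_k}-\sqrt g)^2\le\frac{C\ell^2\sqrt N}n.\tag{4.7}$$

**Proof.** The first bound is (4.6) for single cells.

For the second, use (V1) to choose a nonrandom $L_1(P)$-net of $\mathcal B$ with radius $n^{-10}$ and at most $n^C$ elements. Replacing $B$ by a nearest element of the net changes (4.6) and (4.7) only through their constants. It therefore suffices to treat a fixed $B$ and a fixed partition, with a failure probability that is an arbitrarily large negative power of $n$.

Put $d_k=n'P_k(g_k-g)$, $\kappa=n'g/N$ and $D=\sqrt{\ell\kappa}+\ell$. For a region $G\in\mathcal G$ made of $|G|$ cells, (4.6) gives
$$\Big|\sum_{k\in G}d_k\Big|\le C\big(\sqrt{\ell\kappa|G|}+\ell\big).\tag{4.8}$$
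In particular, we may assume the nonrandom inequality $\max_k|d_k|\le CD$.

Let $v_k=S_k(B)-gn_k$. This variable has mean $d_k$. The second moments of its summands add up to at most $n'P_k(g_k+g)\le C(\kappa+\ell)$. With the required probability, Bernstein's inequality gives
$$\max_k|v_k|\le CD,\qquad\sum_k|v_k|\le\sum_kS_k(B)+n'g\le C(N\kappa+\ell),$$
and
$$\sum_kv_kd_k\ge\|d\|^2-C\|d\|\sqrt{\ell(\kappa+\ell)}-C\ell D\ge\tfrac12\|d\|^2-C\ell^2(\kappa+1).$$
The first two bounds imply $\|v\|^2\le C\ell^2(N\kappa+1)$. Indeed, use $\|v\|^2\le N\max_kv_k^2$ if $\kappa\ge1$, and $\|v\|^2\le\max_k|v_k|\sum_k|v_k|$ otherwise.

The regions $\{v_k>u\}$ and $\{v_k<-u\}$ belong to $\mathcal G$. Integrating (4.8) over $u$ gives
$$\sum_kv_kd_k\le C\sqrt{\ell\kappa}\int_0^\infty\sqrt{\#\{k:|v_k|>u\}}\,du+C\ell D .$$
After ordering the $|v_k|$, the Cauchy–Schwarz inequality bounds the integral by $\|v\|\sqrt{1+\log N}$. Combining these estimates yields
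$$\|d\|^2\le C\ell^2(\kappa\sqrt N+1).$$

Let $\Delta$ be the average in (4.7). Since $(g_k-g)^2$ is at least both $g(\sqrt{g_k}-\sqrt g)^2$ and $(\sqrt{g_k}-\sqrt g)^4$, we have $\|d\|^2\ge cn^2\Delta(g+\Delta)/N$. Put $x=n\Delta/\sqrt N$ and $y=ng/\sqrt N$. Then $x(x+y)\le C\ell^2(1+y)$, and hence $x\le C\ell^2$. □

#### Main proof

*Part i.* Take the true $\mu$. Condition on the first half, on the second-half regressors, and on the unordered second-half errors. The class $\mathcal B(\mu)$ picks out at most $n^2$ subsets of these errors. For each such subset and each $G$, the count $n'\widehat P(G\cap B)$ is hypergeometric.

Let KL denote the divergence between Bernoulli distributions. By Theorems 1 and 4 of Hoeffding (1963), the variable
$$n'\widehat P(G)\,\mathrm{KL}\big(\widehat P(B\mid G),\widehat P(B)\big)$$
exceeds $x$ with probability at most $2e^{-x}$. Since $\mathrm{KL}(u,v)\ge(\sqrt u-\sqrt v)^2$, a union bound gives level $\alpha$.

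*Part ii.* Write $u\preceq v$ when $u\le C\ell^Cv$. We work on the event of Proposition 6 and on two further events specified in Step 2. We show that (4.6) then implies $\operatorname{dist}(m)\preceq\tilde\rho_n(Q)$, which proves the theorem.

Let $\delta$ be $m-\mu$ minus a median of $(m-\mu)(X)$, and let $U=\delta(X)+\varepsilon$. A *scale* is a number $a=2^{-j}\le1$. In Steps 1 and 2 we consider the scales with $N(a)\le n^2$. Let $\mathcal K_a$ be the dyadic partition whose side lies in $(a^{1/s}/2,a^{1/s}]$.

Take $K_0,\eta_0,\zeta$ from Lemma 3. Take $K\ge4L$ and the subcells from Lemma 4 with $\eta=\min(\eta_0,1/4)$. Put $K'=K(K+1)$. Let $W(a)$ be the total probability of the cells of $\mathcal K_a$ on which $\sup|\delta|\ge K'a$. The function $\tilde\omega$ is defined in Lemma 2.

*Step 1: Bounds that use the Hellinger modulus.* Apply Lemma 4 with $x=(K+1)a$. The subcells on which $\delta>(K+1)a$ throughout, or else those on which $\delta<-(K+1)a$ throughout, have probability at least $W(a)/4$. The two cases are symmetric, so assume the first.

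Next apply Lemma 4 with $x=a$. Apart from subcells of total probability at most $1/4$, every subcell that meets $\{\delta\le0\}$ has $\delta\le Ka$ throughout. Since zero is a median, the subcells with $\delta\le Ka$ throughout have probability at least $1/4$.

For a half-line $I$, the map $t\mapsto Q_t(I)$ is monotone. By Lemma 2(i), we can therefore choose $B=\{U\in I\}$ so that the values of $\sqrt{g_k}$ on these two families are separated by $c\sqrt{\tilde\omega(a)}$. On one of the families, all the values are at least half that far from $\sqrt g$. Proposition 6 now gives
$$W(a)\,\tilde\omega(a)\le\frac{C\ell^2\sqrt{N(a)}}n,\qquad\text{and}\qquad W(a)=0\ \text{ if }\ \tilde\omega(a)>\frac{C\ell N(a)}n.\tag{4.9}$$

*Step 2: A bound that uses both edges.* Let $w(a)=P(|\delta|>C_1\ell a)$, where $C_1\ge K'$ is a large constant. We claim that
$$w(a)\,\tau_-(a)\,\tau_+(a)\preceq N(a)/n^2.\tag{4.10}$$

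Drop the argument $a$, and assume by symmetry that $\bar\tau=\tau_-\ge\tau_+>0$. The claim is immediate if $\bar\tau\le C_2\ell^2\sqrt N/n$, where $C_2$ is a large constant. It follows from (4.9) if $\bar\tau>C\ell N/n$. So suppose that $\bar\tau$ lies between these two values.

Put $b=K'a$. By (4.9), the cells of $\mathcal K_a$ on which $|\delta|<b$ have probability at least $1/2$. For $B=\{U\le y\}$, these cells satisfy $F(y-b)\le g_k\le F(y+b)$. If $C_2$ is large enough, (4.7) gives, for all $y$,
$$\sqrt{F(y-b)}-\tfrac\zeta2\sqrt{\bar\tau}\ \le\ \sqrt{P(U\le y)}\ \le\ \sqrt{F(y+b)}+\tfrac\zeta2\sqrt{\bar\tau}.\tag{4.11}$$

Let $y_-$ and $y_+$ attain the suprema that define $\tau_-$ and $\tau_+$. Since $F$ and $\bar F$ are log-concave, $F(y_--3\ell a)$ and $\bar F(y_++3\ell a)$ are at most $n^{-3}$. With probability at least $1-C/n$, all first-half errors lie between these two points, simultaneously at all the scales in question.

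Put $x_1=KK_0b$, and define
$$O=\big\{U\notin(y_--3\ell a-x_1,\ y_++3\ell a+x_1]\big\},\qquad G=\{k\in\mathcal K_a:S_k(O)>0\}.$$
Then $O\in\mathcal B(\mu)$ and $G\in\mathcal G$. For $C_1$ large, $P(O)\ge w\tau_+$.

Every cell of $G$ has $\sup|\delta|\ge x_1$. If $G$ is nonempty, Lemma 4 therefore gives $P(|\delta|\le K_0b\mid G)\le\eta_0$. By Lemma 3 and (4.11), some $B=\{U\le y\}$ satisfies
$$\big|\sqrt{P(B\mid G)}-\sqrt{P(B)}\big|\ge\zeta\sqrt{\bar\tau}/2 .$$
Hence (4.6) yields
$$|G|\le\frac{C\ell N}{n\bar\tau}.\tag{4.12}$$

For a bound in the other direction, apply (V2) in the first half to $\mathcal B$ and to its intersections with cells. Using also (4.6) for single cells, we obtain
$$\sum_kS_k(O)\ge n'P(O)/2-C\ell,\qquad\max_kS_k(O)\le C\big(nP(O)/N+\ell\big).$$
So either $nP(O)\le C\ell$, or $|G|\ge c\min\{N,nP(O)/\ell\}$. The right side of (4.12) is at most $CN/\ell$, which is less than $cN$ for large $n$. Since also $n\bar\tau\le C\ell N$, both cases give $nP(O)\le C\ell^2N/(n\bar\tau)$. This proves (4.10).

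*Step 3: The range of scales.* Suppose $(a,w)$ satisfies (3.1) with the right sides multiplied by $\Lambda\ge1$. By monotonicity, $(\Lambda^{-s/p}a,w)$ is admissible, and so
$$a^2w\le\Lambda^{2s/p}\tilde\rho_n^2.\tag{4.13}$$

Let $a_0$ be the largest scale with $n\tilde\omega(a)\le\sqrt{N(a)}$, and let $a_1\ge a_0$ be the largest with $n\tilde\omega(a)\le N(a)$. Since $\tilde\omega\le1$, all scales above $a_0$ have $N(a)\le n^2$. There are at most $C\ell$ of them.

Lemma 2(i) gives $\omega\le C\ell\max(\tilde\omega,1/n)$. Applying (4.13) to $(a_0,1)$ then shows that $a_0\preceq\tilde\rho_n$.

We also have $\sup|\delta|\preceq a_1$. To see this, apply the second part of (4.9) at a scale that is a large multiple of $\ell^{s/p}a_1$. If that number exceeds one, use $\sup|\delta|\le3L$ instead. Consequently
$$\mathbb E\delta^2(X)\preceq a_0^2+\sum_{a_0<a\le a_1}a^2w(a),$$
where the sum runs over scales.

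*Step 4: Each term is $\preceq\tilde\rho_n^2$.* Fix a scale $a\in(a_0,a_1]$ and write $w=w(a)\le W(a)$. If $\bar\tau(a)\ge\tilde\omega(a)/6$, then (4.9) and (4.10) show that $(a,w)$ satisfies (3.1) up to a power of $\ell$, and (4.13) applies.

Otherwise, put $I=\tilde\omega(a)/a^2$. Let $a'$ be the largest scale in $[a_0,a)$ such that $a'=a_0$ or $\bar\tau(a')\ge Ia'^2/6$. Monotonicity gives $\bar\tau(x)\le4Ix^2/6$ on $[a',a]$. Therefore $\tilde\omega(x)=Ix^2$ on that interval.

If $a'=a_0$, then (4.9) and the definition of $a_0$ give
$$a^2w\preceq\frac{\sqrt{N(a)}}{nI}\le\frac{4a_0^2\sqrt{N(2a_0)}}{n\tilde\omega(2a_0)}\le4a_0^2 .$$

If $a'>a_0$, put $w'=wa^2/a'^2$. By (4.9), $nw'\tilde\omega(a')\preceq\sqrt{N(a')}$, and in particular $w'\preceq1$. Since $\bar\tau(a)<1/6$, Lemma 2(ii) gives $\tau_\pm(a')\le17(a'/a)\tau_\pm(a)$. Using $\tilde\omega(a')\le6\bar\tau(a')$ and (4.10), we obtain
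$$n^2w'\tilde\omega(a')\tau(a')\le Cn^2w\,\tau_-(a)\tau_+(a)\preceq N(a').$$
Thus $(a',\min(w',1))$ satisfies (3.1) up to a power of $\ell$. By (4.13), $a^2w=a'^2w'\preceq\tilde\rho_n^2$. □

### 4.3 Proofs of Corollary 3 and Theorem 4

*Corollary 3.* Here $\tilde\omega(a)\asymp a^{\gamma_0}$. By Lemma 2(i) and (4.13), $\tilde\rho_n^2$ equals, up to logarithmic factors,
$$\max_{a\le n^{-s/(\gamma_0s+p)}}\ \min\Big\{a^2,\ \ n^{-1}a^{2-\gamma_0-p/(2s)},\ \ n^{-2}a^{2-\gamma_0-\gamma'-p/s}\Big\}.$$
The third term is omitted if $\gamma'=\infty$, and it is decreasing otherwise. The first two terms meet at $a=n^{-2s/(2\gamma_0s+p)}$. The last two meet at $a=n^{-2s/(2\gamma's+p)}$, which is no smaller.

If $(4-2\gamma_0)s\le p$, the second term is nonincreasing, and the maximum is at the first meeting point. Otherwise it is at the second meeting point or at the end of the range, whichever comes first. Substitution gives the three exponents. □

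*Theorem 4, part i.* We keep the notation of Section 4.2 and consider the scales with $N(a)\le n^2$. Fix a power of two $M$ with $M^\gamma\ge16$. Call a scale $a$ *dominant* if $W(a)>0$ and the cells of $\mathcal K_a$ with $\sup|\delta|\ge K'Ma$ have probability at most $W(a)/16$.

The partitions are nested, and $\sup|\delta|<K'$. Hence, unless $W$ vanishes at every scale, a maximizer of $W(a)a^{\gamma+p/(2s)}$ is dominant. So is the largest scale with $W(a)>0$.

At a dominant scale, discard the cells with $\sup|\delta|\ge K'Ma$. The two families in Step 1 of Section 4.2 keep probabilities at least $1/8$ and $W(a)/8$. On a remaining cell, of side $h$, the oscillation of $\delta$ over a subcube of side $\theta h$ is at most $Ca\theta^{\min(s,1)}$. For $s\le1$ this is the Hölder condition. For $s>1$, both the Taylor polynomial and its remainder have gradient at most $Ca/h$.

Fix a small $\theta'>0$, subdivide a bounded number of times, and apply the pigeonhole principle. We obtain $t_0$ and $t_1$ with $a/2\le|t_1-t_0|\le Ca$, together with two families of subcells on which $\delta$ is within $\theta'a$ of $t_0$ and $t_1$ respectively. Their probabilities are at least $c$ and $cW(a)$.

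By Assumption S, some interval $I$ separates $\sqrt{Q_{t_0}(I)}$ from $\sqrt{Q_{t_1}(I)}$ by $ca^{\gamma/2}$, with $c$ independent of $\theta'$. If $|t_1-t_0|>1$, a half-line does so. A shift of at most $\theta'a$ changes either value by at most $C(\theta'a)^{\gamma/2}$, so half of the separation remains when $\theta'$ is small.

Proposition 6 therefore gives $W(a)a^\gamma\preceq\sqrt{N(a)}/n$ and $a^\gamma\preceq N(a)/n$ at every dominant scale. Applying this at the two scales identified above yields
$$W(a)\preceq n^{-1}a^{-\gamma-p/(2s)}\ \text{ at all the scales considered},\qquad\sup|\delta|\preceq n^{-s/(\gamma s+p)} .$$
Now sum $a^2W(a)$ over the scales above $n^{-r_1}$. The bound on the summand is monotone in $a$. Its values at the two ends of the range are $n^{-2r_1}$ and $n^{-2r_2}$, up to logarithmic factors. This proves (i).

*Parts ii and iii.* For (ii), use Proposition 5 with $a=n^{-r_1}$, $w=1$ and $\tau=\omega$. For (iii), use it with $a=n^{-s/(\gamma s+p)}$, $w=N(a)^{-1/2}$, $\tau=0$ and $S=\emptyset$.

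In the second case, Minkowski's inequality gives
$$n\int\frac{(r-q)^2}q\le Cnw^2(\lambda a)^\gamma=C\lambda^\gamma .$$
As $\lambda\to0$, the null distribution $\mathbb P_{\mu_0,R}$ can therefore be replaced by $\mathbb P_{\mu_0,Q}$. □

## Appendix: Auxiliary results

**Lemma 2** *Let $q$ be log-concave, and put $\tilde\omega(a)=\sup_{\lambda\ge1}\lambda^{-2}\bar\tau(\lambda a)$. The following hold with absolute constants.*

*i. Some half-line $I$ satisfies $\big(\sqrt{Q_a(I)}-\sqrt{Q(I)}\big)^2\ge c\,\tilde\omega(a)$. Moreover,*
$$c\,\tilde\omega(a)\le\omega(a)\le2\tilde\omega(a)\log\big(e/\tilde\omega(a)\big).$$

*ii. For $\lambda\ge1$, $\tau_\pm(\lambda a)\ge\min\{1/6,\ \lambda\tau_\pm(a)/17\}$.*

**Proof.** (i) One of $\sqrt F$ and $\sqrt{\bar F}$ changes by at least $(1-e^{-1/2})\sqrt{\bar\tau(\lambda a)}$ over some interval of length $\lambda a$. Cover that interval by $\lceil\lambda\rceil$ intervals of length $a$, and choose the one with the largest change. This gives the half-line, and hence the lower bound on $\omega$.

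For the upper bound, let $0<t\le a$ and $Z=\log\{q(\varepsilon)/q(\varepsilon+t)\}$. For $u\in(0,1]$, log-concavity shows that $\{Z>u\}$ is a right half-line in the support, on which $q(y+t/u)\le q(y)/e$. Hence
$$\mathbb P(Z>u)\le\tau_+(a/u)\le\min\{1,\tilde\omega(a)/u^2\}.$$
The part of $\int(\sqrt{q(y+t)}-\sqrt{q(y)})^2dy$ where $q(y+t)<q(y)$ is at most
$$\mathbb E\min(1,Z_+^2)=\int_0^12u\,\mathbb P(Z>u)\,du\le\tilde\omega(a)\log\big(e/\tilde\omega(a)\big).$$
The other part is bounded in the same way by reflection.

(ii) Let $y_0$ attain $v=\tau_-(a)>0$, and put $u=\tau_-(\lambda a)\ge v$. Suppose $u<\min(1/6,\lambda v/17)$. Choose $y$ with $F(y)=3u$. Then $F(y-\lambda a)>3u/e>v$, so $y-\lambda a>y_0$.

There are $z_0\in[y_0-a,y_0]$ and $z\in[y-\lambda a,y]$ such that
$$q(z_0)\ge\frac v{2a},\qquad q(z)\le\frac{3u}{\lambda a}<\frac{q(z_0)}e .$$
Log-concavity gives $\bar F(z)\le\bar F(z_0)/e\le1/e$. This contradicts $F(z)\le3u<1/2$. The right edge is symmetric. □

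The next lemma shows that positive and negative shifts cannot cancel at an edge.

**Lemma 3** *There are absolute constants $K_0\ge1$ and $\eta_0,\zeta>0$ with the following property. Let $q$ be log-concave and $u=\tau_-(b)>0$. Let $T$ be independent of $\varepsilon$, with $\mathbb P(|T|\le K_0b)\le\eta_0$. Then, for some $y$, the number $\sqrt{\mathbb P(\varepsilon+T\le y)}$ is at distance at least $\zeta\sqrt u$ from the interval $\big[\sqrt{F(y-b)},\sqrt{F(y+b)}\big]$.*

**Proof.** Rescale so that $b=1$, and let $y_0$ attain $\tau_-(1)$. The concave function $\log F(y)-y$ is at least as large at $y_0$ as at $y_0-1$. It therefore has a maximizer $y_1\ge y_0-1$, and $F(y_1)\ge u/e$. Let $y_2\ge y_1$ maximize $\log F(y)-y/2$. For all real $t$,
$$F(y_1+t)\le e^tF(y_1),\qquad F(y_2+t)\le e^{t/2}F(y_2).$$

Write $\Phi(y)=\mathbb EF(y-T)$ and $K=K_0$, and suppose that the conclusion fails. Then
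$$\Phi(y_1-K)\le2F(y_1-K+1)+2\zeta^2u\le2e(e^{-K}+\zeta^2)F(y_1).$$
By log-concavity, the ratio $F(y_2+1+t)/F(y_1-K+t)$ is nonincreasing for $t\ge K$. At $t=K$ it is at most $e^{(K+1)/2}F(y_2)/F(y_1)$. Splitting according to $T<-K$, $|T|\le K$ and $T>K$ gives
$$\frac{\Phi(y_2+1)}{F(y_2)}\le2e^{(K+3)/2}(e^{-K}+\zeta^2)+\eta_0e^{(K+1)/2}+e^{(1-K)/2}.$$
Choose $K$ large, and then $\zeta$ and $\eta_0$ small, so that the right side is below $1/4$. The failure of the conclusion at $y_2+1$ gives, for small $\zeta$,
$$\sqrt{\Phi(y_2+1)}\ge(1-\zeta\sqrt e)\sqrt{F(y_2)}\ge\tfrac12\sqrt{F(y_2)},$$
which is a contradiction. □

**Lemma 4** *For each $\eta>0$ there is an integer $j$ such that the following holds for all sufficiently large $K$. Let $\delta$ differ by a constant from an element of $C_p(2L,s)$, and let $x\ge a$. Take a cell of $\mathcal K_a$ on which $\sup|\delta|\ge Kx$, and divide it into $2^{jp}$ equal subcells. Then the subcells on which $\delta>x$ throughout, or $\delta<-x$ throughout, have conditional probability at least $1-\eta$.*

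**Proof.** On the cell, $\delta$ is within $Ca$ of a polynomial $\pi$ of degree less than $s$. Its supremum norm on the cell satisfies $\|\pi\|\ge(K-C)x$.

After rescaling to the unit cube, the polynomials of this degree and of norm one form a compact set. Each of them has a zero set of measure zero. By Assumption D, there is therefore a constant $c>0$, independent of $\pi$ and of the cell, such that $\{|\pi|\le2c\|\pi\|\}$ has conditional probability at most $\eta$.

Choose $j$ so that $\pi$ oscillates by at most $c\|\pi\|$ on each subcell. On any subcell that meets $\{|\pi|>2c\|\pi\|\}$, the polynomial has constant sign and $|\pi|\ge c(K-C)x$. It suffices to take $K$ with $c(K-C)>C+1$. □
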